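\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}
\DeclareMathOperator{\avg}{avg}

\begin{document}

\title{Quantized Model Exchange under Composite Nulls: Finite-Sample FDR Control and the Optimal Rate in Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider novelty detection by $K$ agents when a normal test point may come from the null distribution of any agent. Loh and Xiang proved that quantized model exchange controls the global false discovery rate (FDR) if every null test point is exchangeable with the null sample of its own agent, the data are split into $K$ independent blocks, and the scores have no ties. We give a procedure that contains theirs, needs none of these three conditions, and adapts to the unknown proportions of the null distributions. We then determine the cost of quantization. For $\beta$-H\"older densities in dimension $d$ with $\beta\le1$, samples of size $N$, and $B$ bits per agent, the minimax loss of discoveries relative to a centralized oracle has order $B^{-\beta/d}+(\log N/N)^{\beta/(2\beta+d)}$. For $\beta>1$ the second term becomes $N^{-1/(d+2)}$, up to a logarithmic factor. The lower bounds cover all interactive protocols.
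\end{abstract}

\section{Introduction}

A novelty detector that screens many observations is useful only if few of its alarms are false. The Benjamini--Hochberg (BH) procedure~\cite{bh}, applied to conformal $p$-values, bounds the false discovery rate (FDR) in finite samples~\cite{bates}. AdaDetect~\cite{ada} keeps this guarantee when the score is learned with the help of the test sample.

When the data are spread over a network, each agent knows only its own version of normal behavior, and bandwidth limits what it can tell the others. Decentralized FDR methods such as~\cite{qute,sample,greedy} start from valid $p$-values, so they do not address how this knowledge should be shared.

Loh and Xiang~\cite{lx} proposed sharing it through quantized score functions and proved global FDR control~\cite[Theorem~3]{lx}. Their theorem leaves three questions open. It tests one of $K$ independent blocks at each agent, and their unsplit variant runs at level $\alpha/K$; can this loss be avoided? It does not cover a test point drawn from another agent's null distribution; can such points be protected? Finally, the effect of quantization on power is studied by simulation; how many bits are needed?

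This paper answers the three questions. The agents exchange a second function along with the score, which we call an \emph{anchor}. It bounds the false discoveries from all null distributions at once, without estimating their proportions. Theorem~\ref{thm:fdr} gives finite-sample FDR control under the composite null, with every test point tested and every calibration point used. Theorem~\ref{thm:rate} shows that anchored model exchange has the optimal dependence on the number of bits among all valid protocols. Bit budgets have been characterized for nonparametric estimation~\cite{zhu,szabo}, but we know of no earlier result of this kind for novelty detection with FDR control.

\section{Background}

\subsection{Problem Statement: Nulls of Unknown Origin}
There are $K\ge2$ agents, and agent $a\in[K]=\{1,\dots,K\}$ has an unknown null distribution $P_a$. Each agent decides which of its own test points to reject. Let $R$ and $V$ be the numbers of rejections and false rejections in the network. For a given $\alpha\in(0,1)$ we require
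\[
\FDR=\E[\FDP]\le\alpha,\qquad \FDP=V/(R\vee1).
\]
In a \emph{$B$-bit protocol}, the agents take turns broadcasting, for any number of rounds, and each sends at most $B$ bits in total. Public and private random seeds are allowed. An agent's decisions depend on its data, its seeds, and the transcript.

\subsection{Notation}
Agent $a$ holds training data and a calibration sample $Y^{(a)}$ of size $\ell_a$ from $P_a$. The test points of the network are $X_1,\dots,X_M$, and $X_i$ is held by agent $j(i)$. We write $\mathcal H_0$ for the set of nulls, $\delta_i$ for the indicator that $X_i$ is rejected, $P\varphi=\int\varphi\,dP$, and $\avg_j=K^{-1}\sum_{j}$.

\subsubsection*{Composite Null Setting}
Each agent $j$ has a known nonempty set $O_j\subseteq[K]$ of admissible origins. Each $i\in\mathcal H_0$ has an \emph{unknown} origin $a(i)\in O_{j(i)}$. We call $O_j=\{j\}$ the \emph{local null} and $O_j=[K]$ the \emph{composite null}. Put $Z_{ia}=(X_i,Y^{(a)}_1,\dots,Y^{(a)}_{\ell_a})$.

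\subsubsection*{Data Assumption}
FDR control rests on one condition.

\begin{assumption}[Exchangeability with the Origin]\label{as:ex}
For each $i\in\mathcal H_0$, permuting the entries of $Z_{i,a(i)}$ preserves the joint law of all the data and seeds in the network.
\end{assumption}

\begin{remark}
If the null set and the origins are random, we condition on them. The novelties may be arbitrarily dependent, within and across agents. For the local null, Assumption~\ref{as:ex} follows from Assumptions~1(i) and~3 of~\cite{lx}.
\end{remark}

\subsection{Baselines}

\subsubsection{Baseline 1: Centralized Oracle}
To discuss power we use the \emph{mixture model}, with $O_j=[K]$. Agent $j$ has $N$ null observations from $P_j$ and $N$ test points from a law $F_j$, all independent, so $M=KN$. Let
\[
\Pi_j=\Big\{\pi\in[0,1]^K:\ \textstyle\sum_a\pi_aP_a\le F_j\Big\}.
\]
A \emph{decomposition} is a choice of $\pi_j\in\Pi_j$ for every $j$. Under it, each test point of agent $j$ is independently a null from $P_a$ with probability $\pi_{ja}$. Otherwise it is a novelty drawn from the normalized remainder of $F_j$. A procedure is \emph{valid} if $\FDR\le\alpha$ for all laws $(P_a),(F_j)$ and all decompositions.

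An oracle that knows the laws rejects a point $x$ at agent $j$ with probability $\varphi^{(j)}(x)\in[0,1]$. Define
\begin{align*}
\rho(\varphi)&=\avg_jF_j\varphi^{(j)},\\
v_j(\varphi)&=\max_{\pi\in\Pi_j}\textstyle\sum_a\pi_aP_a\varphi^{(j)},\\
G(\varphi)&=\alpha\rho(\varphi)-\avg_jv_j(\varphi).
\end{align*}
Thus $\rho$ is the rejected mass and $v_j$ is the largest null mass compatible with the laws, as in~\cite{chi}; see also~\cite{bls}. The oracle's discovery rate and its margin are
\[
\Gamma=\sup\{\rho(\varphi):G(\varphi)\ge0\},\qquad\kappa=\sup_\varphi G(\varphi).
\]
With $\hat\rho=R/M$, the \emph{shortfall} of a procedure is
\[
\Delta=\E(\Gamma-\hat\rho)_+.
\]
We take the positive part because $\E R$ can be inflated by randomizing between too many rejections and none~\cite{nie}. The next lemma, proved in Appendix~\ref{app:oracle}, shows that a valid procedure cannot reliably exceed $\Gamma$.

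\begin{lemma}[Oracle Bound]\label{lem:oracle}
If $\kappa>0$, every valid procedure, centralized or not, satisfies
\[
\E(\hat\rho-\Gamma)_+\le2\kappa^{-2}\big(\Delta+M^{-1/2}\big).
\]
\end{lemma}

\begin{remark}
The shortfall also controls true discoveries, since validity gives $\E(R-V)/M\ge(1-\alpha)\Gamma-\Delta$. If the true weights satisfy $\pi_{ja}=\inf_EF_j(E)/P_a(E)$, they dominate every element of $\Pi_j$. In that case $\Gamma$ is also the rate of an oracle that knows the mixture weights.
\end{remark}

\subsubsection{Baseline 2: Worst-Case $p$-Values}
With pooled data, BH can be applied to the largest class-conditional conformal $p$-value~\cite{gazin}. This is valid but can have no power (Section~\ref{sec:ex}). Chi~\cite{chi} restricts the maximum to mixtures compatible with the test sample. He assumes known null laws and fixed rejection regions, and his finite-sample FDR bound has remainder terms. For selection among labeled classes, Choi~\cite{choi} maximizes over a confidence region for the class weights and lowers the level to pay for its failure. He leaves the optimization of power open.

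\subsubsection{Baseline 3: Block-wise Model Exchange}
In~\cite{lx}, each agent splits its data into $K$ independent blocks. It trains quantized models for the other agents on $K-1$ of them and computes conformal $p$-values on the last, using its own calibration points. The network runs BH through FastLSU~\cite{fastlsu}. The split makes the agents' $p$-value vectors independent, and the proof assumes that scores do not tie.

\section{Methods}

Our procedure has three steps: exchange models, calibrate against each admissible origin, and agree on a threshold.

\subsection{Step 1: Exchanging Scores and Anchors}
A \emph{model} is a pair $(s,h)$. The score $s$ takes values in $[-\infty,\infty)$, and the anchor $h$ takes values in $[0,\Lambda]$ for a fixed $\Lambda>0$. Points with $s>-\infty$ are \emph{candidates}, and only candidates can be rejected. The test indices are partitioned in advance into $k$ folds. We allow two schemes.

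\smallskip
\noindent\textbf{Scheme S (symmetric, $k=1$).} Agent $j$ obtains a model $(s^{(j)},h^{(j)})$ such that:
\begin{enumerate}
\item[(S1)] no model changes when the entries of $Z_{ia}$ are permuted, for any $i$ and any $a\in O_{j(i)}$;
\item[(S2)] agents with a common admissible origin use the same model;
\item[(S3)] $h^{(j)}$ is constant on $\{s^{(j)}>-\infty\}$.
\end{enumerate}
For example, (S1) holds if the calibration and test points enter the training only through network-wide sums of per-point statistics, such as quantized gradients. Condition (S3) holds if $h\equiv1$, or if $h$ is any learned function that vanishes on the candidates.

\smallskip
\noindent\textbf{Scheme C (cross-fitted, $k=2$).} Each agent obtains one model per fold, with a one-bit score $s\in\{0,-\infty\}$. The models for a fold may be arbitrary functions of the seeds, all training data, and all test points of the other fold.

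\smallskip
Neither scheme limits the number of rounds or requires deterministic quantizers.

\subsection{Step 2: Anchored Calibration}
Let $(s_i,h_i)$ be the model for the agent and fold of $X_i$, and let $I(i)$ be that fold. Put
\[
D_i=\Lambda+\sum_{l\in I(i)\setminus\{i\}}h_l(X_l).
\]
For a candidate $X_i$ and $a\in O_{j(i)}$, define
\begin{equation}\label{eq:q}
q_{ia}=kD_i\,\frac{\sum_{z\in Z_{ia}}\one\{s_i(z)\ge s_i(X_i)\}}{\sum_{z\in Z_{ia}}h_i(z)},
\end{equation}
with value $\infty$ if the denominator is zero. Set $q_i=\max_{a\in O_{j(i)}}q_{ia}$ for candidates and $q_i=\infty$ otherwise. Computing~\eqref{eq:q} requires only anchor sums and one calibration count per score level from the other agents.

The ratio in~\eqref{eq:q} estimates the number of false discoveries per unit of anchor mass among nulls of origin $a$. The anchor masses of the different origins in the fold add up to at most $D_i$, so they need not be known separately.

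With one origin and an indicator anchor, this is a Storey-type correction~\cite{storey,ada,gao}, and general weight functions appear in~\cite{dohler,iwr}. The new element is the origin-specific anchor sum inside the maximum.

\subsection{Step 3: Global Thresholding}
The \emph{step-up rule} rejects $\{i:q_i\le\alpha R\}$, where
\[
R=\max\big\{0\le n\le M:\ \#\{i:q_i\le\alpha n\}\ge n\big\}.
\]
It makes exactly $R$ rejections. FastLSU finds $R$ from local counts by iterating $n\leftarrow\#\{i:q_i\le\alpha n\}$ from $n=M$.

Scheme C may instead use a \emph{gate}. Let $\mathcal C$ be the set of candidate test points. Choose any data-dependent $\gamma\in[0,1]$ such that $\gamma\le\alpha|\mathcal C|/q_i$ for all $i\in\mathcal C$. Using a fresh public coin, reject all of $\mathcal C$ with probability $\gamma$, and nothing otherwise.

Scheme C draws on conformal e-values~\cite{wang,bashari}, cross-weighting~\cite{ihw}, and randomized e-value testing~\cite{xu}. Randomized binary scores with an all-or-none decision are also used in~\cite{choi}.

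\subsection{Theoretical Guarantees}
We first bound the contribution of one null to the FDR.

\begin{lemma}[Contribution of One Null]\label{lem:one}
Let Assumption~\ref{as:ex} hold. Use the step-up rule with either scheme, or a gate with Scheme C. Then for each $i\in\mathcal H_0$,
\[
\E\Big[\frac{\delta_i}{R\vee1}\Big]\le\alpha\,\E\Big[\frac{h_i(X_i)}{kD_i}\Big].
\]
\end{lemma}

The proof, in Appendix~\ref{app:one}, adapts the swapping argument of~\cite{ada}. It does not use independence between agents.

\begin{theorem}[Global FDR Control: Anchored Model Exchange]\label{thm:fdr}
Under the conditions of Lemma~\ref{lem:one}, for all sample sizes and all sets $O_j$, with or without ties,
\[
\FDR\le\alpha\,\E\Big[\sum_{i\in\mathcal H_0}\frac{h_i(X_i)}{kD_i}\Big]\le\alpha.
\]
\end{theorem}

\begin{IEEEproof}
Sum Lemma~\ref{lem:one} over $\mathcal H_0$. Since $h_i\le\Lambda$, we have $D_i\ge\sum_{l\in I(i)}h_l(X_l)$. Each of the $k$ folds therefore contributes at most $1/k$ to the sum.
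\end{IEEEproof}

\begin{corollary}[No Block Splitting]\label{cor:local}
Let Assumption~\ref{as:ex} hold for the local null. Suppose that each agent's messages and final real-valued score are functions of its training data, the unordered collection of its calibration and test points, the seeds, and earlier messages. Then BH at level $\alpha$ on all $M$ local conformal $p$-values has $\FDR\le\alpha|\mathcal H_0|/M$.
\end{corollary}

\begin{IEEEproof}
Take $h\equiv\Lambda=1$. Permuting $Z_{i,j(i)}$ preserves each agent's unordered collection, so (S1) follows by induction over the messages. Conditions (S2) and (S3) are immediate. Finally, $D_i=M$ and $q_i/M$ is the conformal $p$-value of $X_i$.
\end{IEEEproof}

\begin{remark}
If the blocks not used for evaluation are regarded as training data, Corollary~\ref{cor:local} gives Theorems~2 and~3 of~\cite{lx} without block independence or the no-ties assumption. It also shows that the unsplit scores of~\cite[Theorem~4]{lx} can be passed to FastLSU at level $\alpha$, in place of local BH at level $\alpha/K$.
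\end{remark}

We now turn to power in the mixture model. At the population level, anchors lose nothing.

\begin{lemma}[Anchor Duality]\label{lem:dual}
The value $v_j(\varphi)$ is the infimum of $F_jh$ over bounded $h\ge0$ with $P_ah\ge P_a\varphi^{(j)}$ for all $a$.
\end{lemma}

\begin{IEEEproof}
For such $h$ and $\pi\in\Pi_j$, we have $\sum_a\pi_aP_a\varphi^{(j)}\le\sum_a\pi_aP_ah\le F_jh$. Conversely, for $u\in\mathbb R^K$ let $\Phi(u)$ be the infimum of $F_jh$ over bounded $h\ge0$ with $P_ah\ge u_a$ for all $a$. This function is finite and sublinear. Its subgradient $\pi$ at $u^*=(P_a\varphi^{(j)})_a$ satisfies $\pi\cdot u\le\Phi(u)$ for all $u$, with equality at $u^*$. Taking $u$ to be minus a coordinate vector gives $\pi\ge0$. Taking $u=(P_a(E))_a$ gives $\sum_a\pi_aP_a(E)\le F_j(E)$. Hence $\pi\in\Pi_j$ and $\Phi(u^*)\le v_j(\varphi)$.
\end{IEEEproof}

Let $\mathcal D$ be the set of densities on $[0,1]^d$ that are at least $b>0$ and have $\beta$-H\"older norm at most $C_0$. Let $\mathcal P$ consist of the instances in which all $P_a$ and $F_j$ have densities in $\mathcal D$ and $\kappa\ge\kappa_0>0$. Define
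\[
\Delta^*(B,N)=\inf_{\text{valid $B$-bit protocols}}\ \sup_{\mathcal P}\ \Delta.
\]
Validity is still required for all laws, smooth or not.

\begin{theorem}[Optimal Rate: Quantized Model Exchange]\label{thm:rate}
Fix $K\ge2$, $d\ge1$, $\beta>0$ and $\alpha\in(0,1)$. Let $b,\kappa_0$ be small enough and $C_0$ large enough, depending on $(\alpha,\beta,d)$. Put
\[
\epsilon=B^{-\beta/d}+\Big(\frac{\log N}{N}\Big)^{\beta/(2\beta+d)}.
\]
There are $c,C,N_0>0$, independent of $B$ and $N$, such that for all $B\ge1$ and all even $N\ge N_0$,
\begin{align}
\Delta^*(B,N)&\le C\big(\epsilon+N^{-1/(d+2)}\big),\label{eq:up}\\
\Delta^*(B,N)&\ge c\big(\epsilon+(N\log N)^{-1/(d+2)}\big).\label{eq:low}
\end{align}
The upper bound is achieved in two rounds by Scheme C with a gate.
\end{theorem}

The proofs are in Appendices~\ref{app:up} and~\ref{app:low}.

For $\beta\le1$ the theorem gives $\Delta^*\asymp\epsilon$. Thus order $(N/\log N)^{d/(2\beta+d)}$ bits per agent are necessary and sufficient to match the rate available with pooled data.

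For $\beta>1$, extra smoothness keeps reducing the cost in bits, but the exponent of $N$ stays at $1/(d+2)$. The reason is that the FDR must also be controlled at nearby rough laws.

\begin{remark}[Limitations]
If $\beta>1$ and $B^{-\beta/d}<N^{-1/(d+2)}$, the two bounds can differ by a factor $(\log N)^{1/(d+2)}$, and we do not close this gap. The constants depend on $K$. The quantizer behind~\eqref{eq:up} is a covering net, and we make no claim about its computational cost.
\end{remark}

\section{Examples}\label{sec:ex}

Three calculations with $K=2$ explain the design.

\subsection{Local Calibration under the Composite Null}
Let $P_1$ and $P_2$ be uniform on $[0,1]$ and $[2,3]$, and let $s(z)=z$. Suppose both agents hold equally many test points, all from $P_2$. With local calibration, as in Baseline~3, every $p$-value of agent~1 equals $1/(\ell_1+1)$. BH then has FDR equal to one once $\ell_1+1\ge2/\alpha$. This case lies outside the assumptions of~\cite{lx}, whereas Theorem~\ref{thm:fdr} covers it.

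\subsection{The Gain from an Anchor}
Let $P_1$ be the point mass at $1$ and $P_2$ be uniform on $\{2,3\}$. Suppose $90\%$ of the test points come from $P_1$ and the rest are novelties at $3$. Let $\alpha<1/2$ and let the sample sizes grow. For any score, the conformal $p$-value of a novelty against origin~2 is asymptotically at least $1/2$. BH on the largest $p$-value therefore finds no novelty.

Now take $\{3\}$ as the candidate set, with $h(1)=\alpha/10$, $h(2)=1$ and $h(3)=0$. Every novelty has $q_i/M\to0.09\alpha<0.1\alpha$. Scheme S finds all of them with probability tending to one.

\subsection{Condition (S2) Cannot Be Dropped}
Let $O_1=O_2=\{1\}$, $\ell_1=2$, $h\equiv1$ and $\alpha=2/3$. Each agent has one test point, and all four observations are i.i.d.\ and continuous. Use the scores $z$ and $-z$. The calibration points cut the line into a low, a middle and a high interval. Nothing is rejected exactly when $(X_1,X_2)$ is (low, high), (low, middle) or (middle, high). Each case has probability $1/12$, so $\FDR=3/4>\alpha$. Scheme C permits different models at different agents because its scores have one bit.

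\onecolumn
\appendices
\numberwithin{equation}{section}

\section{Definitions and Preliminary Facts}

The $\beta$-H\"older norm of a function is at most $C_0$ if its partial derivatives of order at most $\lceil\beta\rceil-1$ are bounded by $C_0$, and those of order $\lceil\beta\rceil-1$ are H\"older with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $(K,d,\beta,\alpha,b,C_0,\kappa_0)$. We use two standard facts.

\begin{fact}[Kolmogorov--Tikhomirov; see {\cite[Theorem~2.7.1]{vw}}]\label{f:net}
For every integer $n\ge1$, there is a subset of $\mathcal D$ with at most $2^n$ elements that approximates every member of $\mathcal D$ within $Cn^{-\beta/d}$ in the supremum norm.
\end{fact}

\begin{fact}\label{f:est}
From $n\ge2$ independent observations with density $f\in\mathcal D$, one can construct $\hat f$ with $\E\|\hat f-f\|_\infty\lesssim(\log n/n)^{\beta/(2\beta+d)}$.
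\end{fact}

For Fact~\ref{f:est}, project the empirical measure onto polynomials of degree $\lceil\beta\rceil-1$ on each cube of a grid of side $r\asymp(\log n/n)^{1/(2\beta+d)}$. The bias is $O(r^\beta)$. Bernstein's inequality and a union bound over the $O(r^{-d})$ coefficients give an expected stochastic error $O(\sqrt{\log n/(nr^d)})$.

\begin{lemma}\label{lem:mix}
Let $\kappa>0$ and $t\ge0$. Then $\Gamma\ge\kappa$, and:
\begin{enumerate}
\item[(i)] if $G(\varphi)\ge-t$, then $\rho(\varphi)\le\Gamma+t/\kappa$;
\item[(ii)] if $t<\kappa$, then $\sup\{\rho(\varphi):G(\varphi)\ge t\}\ge\Gamma-t/\kappa$;
\item[(iii)] if $G(\varphi)\ge t$, then $\Gamma\ge\rho(\varphi)+t(1-\rho(\varphi))$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The map $G$ is concave, $\rho$ is linear, and $G\le\rho\le1$. Take $\varphi^\circ$ with $\kappa^\circ=G(\varphi^\circ)>0$ arbitrarily close to $\kappa$. Then $\Gamma\ge\rho(\varphi^\circ)\ge\kappa^\circ$. Mixing any rule with $\varphi^\circ$, with weight $\theta$ on $\varphi^\circ$, lowers $\rho$ by at most $\theta$. For (i), the weight $\theta=t/(t+\kappa^\circ)$ gives $G\ge0$. For (ii), start from any rule with $G\ge0$ and use $\theta=t/\kappa^\circ$. For (iii), replacing $\varphi$ by $\varphi+t(1-\varphi)$ raises each $v_j$ by at most $t$, so the new rule has $G\ge0$.
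\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:oracle}}\label{app:oracle}

\begin{IEEEproof}
Let $\omega=\Gamma/(\hat\rho\vee\Gamma)\in(0,1]$ and $\tau=\E\omega$. Define
\[
\varphi^{(j)}(x)=\frac1N\sum_{i:j(i)=j}\E[\delta_i\omega\mid X_i=x].
\]
This rule does not depend on the decomposition, and $\rho(\varphi)=\E[\hat\rho\omega]=\E[\hat\rho\wedge\Gamma]=\Gamma-\Delta$.

Fix a decomposition and let $u_j=d(\sum_a\pi_{ja}P_a)/dF_j$. Given all observations and seeds, $X_i$ is null with probability $u_{j(i)}(X_i)$. Hence
\[
\avg_j\sum_a\pi_{ja}P_a\varphi^{(j)}=\E[\omega V/M]=\E[\FDP\cdot(\hat\rho\wedge\Gamma)]\le\alpha\Gamma.
\]
Maximizing over decompositions gives $\avg_jv_j(\varphi)\le\alpha\Gamma$.

The $X_i$ are independent, so $\sum_i\mathrm{Var}(\E[\omega\mid X_i])\le\mathrm{Var}(\omega)\le1$. By the Cauchy--Schwarz inequality,
\[
\avg_jF_j(\varphi^{(j)}-\tau)_+\le\frac1M\sum_i\E\big|\E[\omega\mid X_i]-\tau\big|\le M^{-1/2}.
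\]
Put $\Delta'=\Delta+M^{-1/2}$ and $\varphi'=(\varphi\wedge\tau)/\tau$. Then $\rho(\varphi')\ge(\Gamma-\Delta')/\tau$ and $\avg_jv_j(\varphi')\le\alpha\Gamma/\tau$, so $G(\varphi')\ge-\Delta'/\tau$. Lemma~\ref{lem:mix}(i) yields $\Gamma-\Delta'\le\tau\Gamma+\Delta'/\kappa$. Since $\kappa\le\Gamma\le1$, we obtain $1-\tau\le2\Delta'/\kappa^2$. The claim follows from $1-\omega\ge(\hat\rho-\Gamma)_+$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:one}}\label{app:one}

\begin{IEEEproof}
Fix $i\in\mathcal H_0$. Write $a=a(i)$, $\ell=\ell_a$, $(s,h)=(s_i,h_i)$ and $Z_{ia}=(z_0,\dots,z_\ell)$. Let $\mathsf X^t$ be the full data set after swapping $z_0$ and $z_t$, so that $z_t$ is the $i$th test point. By Assumption~\ref{as:ex}, all $\mathsf X^t$ have the same law. In both schemes they give the same models for the fold of $i$, and hence the same $D_i$. Therefore
\begin{equation}\label{eq:w}
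w=\frac{1}{kD_i}\sum_{t=0}^{\ell}h(z_t)\qquad\text{satisfies}\qquad\frac{\E w}{\ell+1}=\E\Big[\frac{h_i(X_i)}{kD_i}\Big].
\end{equation}

\emph{Scheme C.} The step-up rule satisfies $\delta_i/(R\vee1)\le\alpha/q_i$. A gate satisfies the same inequality after averaging over its coin. Let $n$ be the number of candidates among $z_0,\dots,z_\ell$. On $\mathsf X^t$ we have $1/q_i\le1/q_{ia}=w/n$ if $z_t$ is a candidate, and $1/q_i=0$ otherwise. These values sum over $t$ to at most $w$. Thus $\E[1/q_i]\le\E w/(\ell+1)$, and~\eqref{eq:w} gives the claim.

\emph{Scheme S.} Let $R^t$ be the number of rejections on $\mathsf X^t$, and let $\mathcal T$ be the set of $t$ for which $i$ is rejected on $\mathsf X^t$. By~\eqref{eq:w}, it suffices to prove the deterministic inequality
\begin{equation}\label{eq:det}
\sum_{t\in\mathcal T}1/R^t\le\alpha w.
\end{equation}
Assume $\mathcal T\neq\emptyset$, and let $t_0\in\mathcal T$ minimize $s(z_t)$. We claim that $R^t=R^{t_0}$ for all $t\in\mathcal T$.

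Pass from $\mathsf X^{t_0}$ to $\mathsf X^t$. The $i$th test point changes from $z_{t_0}$ to $z_t$, while the calibration sample of agent $a$ loses $z_t$ and gains $z_{t_0}$. Both points are candidates, so $h(z_t)=h(z_{t_0})$ by (S3). Every agent that uses this calibration sample has the model $(s,h)$, by (S2). Consequently no $D_l$ and no denominator in~\eqref{eq:q} changes. Only two kinds of numerator can change.
\begin{itemize}
\item The numerator of $q_{ia'}$, for $a'\in O_{j(i)}$, can only decrease. On $\mathsf X^{t_0}$ we already have $q_{ia'}\le\alpha R^{t_0}$.
\item For $l\ne i$ with $a\in O_{j(l)}$, the numerator of $q_{la}$ changes only if $s(z_{t_0})<s(X_l)\le s(z_t)$, and then it decreases. Such an $X_l$ is a candidate, so $h(X_l)=h(z_{t_0})$. On $\mathsf X^{t_0}$ it follows that $D_l=D_i$ and that $q_{la}$ and $q_{ia}$ have equal denominators. As $X_l$ has the higher score, $q_{la}\le q_{ia}\le\alpha R^{t_0}$ there.
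\end{itemize}
So every statistic that changes is at most $\alpha R^{t_0}$ both before and after the change. For each $n\ge R^{t_0}$, the set $\{l:q_l\le\alpha n\}$ is therefore the same on both data sets, which proves the claim.

Finally, $q_{ia}\le\alpha R^{t_0}$ on $\mathsf X^{t_0}$ gives
\[
|\mathcal T|\le\#\{t:s(z_t)\ge s(z_{t_0})\}\le\alpha R^{t_0}w,
\]
and~\eqref{eq:det} follows.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:rate}: Upper Bound}\label{app:up}

Write $\epsilon_*=\epsilon+N^{-1/(d+2)}$. We may assume $B\ge16$, since otherwise rejecting nothing satisfies~\eqref{eq:up}. Let $\beta'=\beta\wedge1$, $r=1/\lceil N^{1/(2\beta'+d)}\rceil$ and $\eta=r^{\beta'}$. Then
\begin{equation}\label{eq:scale}
\eta\lesssim\epsilon_*,\qquad\frac1{N\eta}\le\frac{r^{-d}}{N}\lesssim\eta^2.
\end{equation}
Partition $[0,1]^d$ into cells of side $r$. Each density in $\mathcal D$ varies by $O(\eta)$ on a cell.

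\subsection{The Protocol}
Each agent divides its null sample equally between training and calibration, and its test sample equally between the two folds. It attaches an independent uniform mark $U\in[0,1]$ to every observation.

\emph{Round 1.} Each agent applies Fact~\ref{f:est} to its training sample and to each fold. It replaces each of the three estimates by a nearest element of the net in Fact~\ref{f:net}, with $n=\lfloor B/6\rfloor$, and broadcasts the three indices.

For fold $\nu$, let $\hat P_a$ be the decoded null laws and $\hat F_j$ the test laws decoded from the \emph{other} fold. Using a common tie-breaking rule, all agents solve the following linear program over functions that are constant on cells:
\begin{equation}\label{eq:lp}
\begin{aligned}
\Gamma_\nu=\max\ &\avg_j\hat F_j\varphi^{(j)}\\
\text{subject to }&0\le\varphi^{(j)}\le1,\quad h^{(j)}\ge\eta,\quad\hat P_a\varphi^{(j)}\le\hat P_ah^{(j)}\quad\text{for all }j,a,\\
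&\avg_j\hat F_jh^{(j)}\le\alpha\avg_j\hat F_j\varphi^{(j)}.
\end{aligned}
\end{equation}
Call the solution $(\varphi^{(j,\nu)},h^{(j,\nu)})_j$. If the program is infeasible, take $\varphi=0$ and $h=1$. A marked point $(x,U)$ is a candidate for $(j,\nu)$ if $U<\varphi^{(j,\nu)}(x)$. The decoded densities are at least $b$, so
\begin{equation}\label{eq:hb}
\int h^{(j,\nu)}\le K/b,\qquad h^{(j,\nu)}\le r^{-d}\int h^{(j,\nu)}\le\Lambda:=Kr^{-d}/b.
\end{equation}

\emph{Round 2.} Agent $a$ computes four numbers. The first is
\[
A_a=\max_{j,\nu}\frac{1+\#\{y\in Y^{(a)}:y\text{ is a candidate for }(j,\nu)\}}{\sum_{y\in Y^{(a)}}h^{(j,\nu)}(y)}.
\]
The next two are the averages $H_{a\nu}$ of $h^{(a,\nu)}$ over its test points in fold $\nu=1,2$. The last is the fraction $\rho_a$ of its test points that are candidates. It sends each number with $\lfloor B/8\rfloor$ bits, using a uniform grid on $[0,2K]$ and a symbol $\infty$ for overflow. It rounds $A_a$ and $H_{a\nu}$ up and $\rho_a$ down. The grid spacing is $O(2^{-B/8})\lesssim B^{-\beta/d}$. From the rounded values, the network forms
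\[
\bar q=\Big(\frac{2\Lambda}{M}+\max_\nu\avg_jH_{j\nu}\Big)\max_aA_a,\qquad\gamma=1\wedge\frac{\alpha\avg_j\rho_j}{\bar q},
\]
and rejects all candidates with probability $\gamma$.

Each agent sends at most $B$ bits. Every candidate has $q_i\le M\bar q$, and $|\mathcal C|\ge M\avg_j\rho_j$. The protocol is thus Scheme C with a gate, and it is valid for all laws by Theorem~\ref{thm:fdr}.

\subsection{The Value of the Program}
Fix an instance in $\mathcal P$. Let $e_\nu$ be the largest supremum-norm error among the $2K$ decoded densities used for fold $\nu$. Then $e_\nu\le C_0$, and $\E e_\nu\lesssim\epsilon$ by Facts~\ref{f:net} and~\ref{f:est}. Put $t=e_\nu+\eta$. We claim that if $t$ is below a small constant, then~\eqref{eq:lp} is feasible and
\begin{equation}\label{eq:val}
|\Gamma_\nu-\Gamma|\lesssim t.
\end{equation}

For a constant $L$ chosen below, Lemma~\ref{lem:mix}(ii) gives $\varphi$ with $G(\varphi)\ge Lt$ and $\rho(\varphi)\ge\Gamma-2Lt/\kappa_0$. Lemma~\ref{lem:dual} gives $h^{(j)}\ge0$ with $P_ah^{(j)}\ge P_a\varphi^{(j)}$ and $F_jh^{(j)}\le v_j(\varphi)+\eta$. In particular $\int h^{(j)}\le2/b$.

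Replace these functions by their Lebesgue averages on cells, and the laws by their decoded versions. Each integral in~\eqref{eq:lp} changes by at most $C_1t$, where $C_1$ does not depend on $L$. Now add $(2C_1+1)t$ to each $h^{(j)}$. With $L=4C_1+2$, all constraints hold. This proves feasibility and $\Gamma_\nu\ge\Gamma-Ct$.

Conversely, all true and decoded densities are at least $b$, so any feasible pair satisfies
\begin{equation}\label{eq:rel}
P_a\varphi^{(j)}\le(1+e_\nu/b)^2P_ah^{(j)},\qquad F_jh^{(j)}\le\hat F_jh^{(j)}+Ke_\nu/b,\qquad|F_j\varphi^{(j)}-\hat F_j\varphi^{(j)}|\le e_\nu.
\end{equation}
Lemma~\ref{lem:dual} gives $v_j(\varphi)\le(1+e_\nu/b)^2F_jh^{(j)}$, whence $G(\varphi)\ge-Ce_\nu$. Lemma~\ref{lem:mix}(i) now yields $\Gamma_\nu\le\Gamma+Ce_\nu$, which completes~\eqref{eq:val}.

\subsection{The Shortfall}
Condition on the data used to build the models for fold $\nu$, and suppose that its program is feasible. The calibration samples and fold $\nu$ are independent of these data. Write $\ell=N/2$ and $\mu=P_ah^{(j,\nu)}\ge\eta$. Equations~\eqref{eq:scale},~\eqref{eq:hb} and~\eqref{eq:rel} give the following bounds before rounding.
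\begin{itemize}
\item The $(j,\nu)$ denominator in $A_a$, divided by $\ell\mu$, has mean $1$ and variance at most $r^{-d}/(b\ell)\lesssim\eta^2$.
\item The corresponding numerator, divided by $\ell\mu$, has mean at most $1+C(e_\nu+\eta)$ and variance $O(1/(\ell\eta))\lesssim\eta^2$.
\item The average $\avg_jH_{j\nu}$ has mean at most $\alpha\Gamma_\nu+Ce_\nu$ and variance $O(\Lambda/N)\lesssim\eta^2$.
\item The fraction of candidates in fold $\nu$ has mean at least $\Gamma_\nu-e_\nu$ and variance $O(1/N)\lesssim\eta^2$.
\end{itemize}
Let $W$ be $e_1+e_2+\eta+B^{-\beta/d}$ plus the absolute deviations of all these quantities from their conditional means, over the folds with a feasible program. Then $\E W\lesssim\epsilon_*$.

If $W\le c$ for a small constant $c$, both programs are feasible and nothing overflows. By~\eqref{eq:val} and $\Lambda/M\lesssim\eta^2$,
\[
\bar q\le\alpha\Gamma+CW,\qquad\avg_j\rho_j\ge\Gamma-CW.
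\]
Since $\Gamma\ge\kappa_0$, we get $\gamma\ge1-CW$. The average of $(\Gamma-\hat\rho)_+$ over the coin is therefore at most $CW$. If $W>c$, that average is at most $1\le W/c$. Taking expectations proves~\eqref{eq:up}.\hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:rate}: Lower Bound}\label{app:low}

Fix a valid $B$-bit protocol and let $\bar\Delta$ be the supremum of its shortfall over $\mathcal P$. We bound $\bar\Delta$ below by each of the three terms in~\eqref{eq:low}. The perturbations are of the usual kind in nonparametric lower bounds~\cite{tsy}, and Lemma~\ref{lem:oracle} connects them to the FDR constraint.

Let $\lambda=(1+\alpha)/2$, $S=\{1/2\le x_1\le3/4\}$, $T=\{x_1>3/4\}$ and $\varphi_0=\frac12\one_S+\one_T$. Choose a smooth nondecreasing function $g$ of $x_1$ such that
\[
g=1\text{ on }[0,\tfrac14],\qquad g<1/\lambda\text{ on }[0,\tfrac12),\qquad g=1/\lambda\text{ on }S,\qquad g>1/\lambda\text{ on }T.
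\]
Since $\alpha<\lambda$, we can scale $g-1/\lambda$ on $T$ so that $\int\varphi_0(\alpha g-1)=0$. Let $F$ have density $\pi_0g$, where $\pi_0=1/\int g$, and put $\rho_0=F\varphi_0\in(0,1)$. Then
\[
\pi_0\int\varphi_0=\alpha\rho_0,\qquad\kappa_1:=\alpha F(T)-\pi_0|T|>0.
\]

Fix a smooth $\psi$ on $\mathbb R^d$ that vanishes outside the unit cube, is nonzero almost everywhere inside it, is odd under $x_1\mapsto1-x_1$, and has maximum $1$. If $1/r$ is a multiple of $4$, a slab of width $1/4$ is tiled by $J=r^{-d}/4$ cubes of side $r$. For the cube with lowest corner $y_n$, put $\psi_n(x)=r^\beta\psi((x-y_n)/r)$. Signed sums of the $\psi_n$ have H\"older norm bounded independently of $r$. Throughout, $r$ is below a sufficiently small constant.

\subsection{The Term $B^{-\beta/d}$}
We may assume $B\le N^{d/(2\beta+d)}$, since otherwise this term is dominated by the next one. Choose $r\asymp B^{-1/d}$ with $J\ge8KB$, and tile $S$. For $\theta\in\{-1,1\}^J$, let $P_2$ have density $p_\theta=1+\sum_n\theta_n\psi_n$. Let all other $P_a$ have a fixed smooth positive density $p_*$ with $p_*\ge1$ on $\{x_1=0\}$ and $p_*\le1/2$ on $S\cup T$. Let $F_j=F$ for all $j$. Only the data of agent~2 depend on $\theta$.

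\emph{The oracle's rate.} Comparing densities at $x_1=0$ shows that every $\pi\in\Pi_j$ has $\sum_a\pi_a\le\pi_0$. Since $p_*\le p_\theta$ on $S\cup T$, we have $v_j(\varphi)\le\pi_0P_2\varphi^{(j)}$ for rules supported there. In particular $\kappa\ge G(\one_T)\ge\kappa_1$, so these instances lie in $\mathcal P$.

Use the decomposition that puts weight $\pi_0$ on origin~2. It is admissible because $\lambda(1+r^\beta)\le1$. Under it, a test point at $x$ is null with probability $u(x)=p_\theta(x)/g(x_1)$. Let $\varphi_\theta=\one\{u<\lambda\}$, the indicator of $T\cup\{p_\theta<1\}$, and let $\zeta=\pi_0\int(1-p_\theta)_+\le r^\beta$. By the symmetry of $\psi$,
\[
F\varphi_\theta=\rho_0,\qquad\pi_0P_2\varphi_\theta=\alpha\rho_0-\zeta,\qquad F(\lambda-u)_+=(\lambda-\alpha)\rho_0+\zeta.
\]
On the rest of $S$ we have $u\le\lambda+r^\beta$. We can therefore reject a further $F$-mass $\zeta/(\lambda-\alpha+r^\beta)$ there while keeping $G\ge0$. Hence
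\begin{equation}\label{eq:gam}
(\lambda-\alpha)\Gamma\ge F(\lambda-u)_+-Cr^{2\beta}.
\end{equation}

\emph{A small shortfall forces agreement with $\varphi_\theta$.} Define
\[
\mathcal E=\frac1M\sum_i|u(X_i)-\lambda|\,\one\{\delta_i\ne\varphi_\theta(X_i)\}=\frac1M\sum_i(\lambda-u(X_i))(\varphi_\theta(X_i)-\delta_i).
\]
Then $\E\mathcal E=F(\lambda-u)_+-\lambda\E\hat\rho+\E V/M$. We have $\E\hat\rho\ge\Gamma-\bar\Delta$, and validity gives $\E V/M\le\alpha\Gamma+\E(\hat\rho-\Gamma)_+$. By~\eqref{eq:gam} and Lemma~\ref{lem:oracle}, for every $\theta$,
\begin{equation}\label{eq:Eup}
\E\mathcal E\lesssim r^{2\beta}+\bar\Delta+N^{-1/2}.
\end{equation}

\emph{Agent 1 cannot learn $\varphi_\theta$.} Draw $\theta$ uniformly. Condition on the data of agent~1 and on all seeds, which are independent of $\theta$. The transcript takes at most $2^{KB}$ values, and the $\theta_n$ are independent. Its mutual informations with the individual $\theta_n$ thus sum to at most $KB$ bits, so at most $2KB$ of them exceed $1/2$. For every other $n$, Fano's inequality shows that any guess of $\theta_n$ from the transcript errs with probability at least $1/10$.

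If agent~1 holds $X_i$ and $\psi_n(X_i)\ne0$, then $\delta_i$ is such a guess, because $\varphi_\theta(X_i)=\one\{\theta_n\psi_n(X_i)<0\}$. The total weight of these points in $\mathcal E$ is
\[
w_n=\frac\lambda M\sum_{i:j(i)=1}|\psi_n(X_i)|,
\]
which is fixed by the conditioning. Unconditionally, the $w_n$ have a common mean $\bar w\asymp r^\beta/J$ and variance $O(\bar w^2J/N)$. Since $J/N\to0$ uniformly over our range of $B$, Chebyshev's inequality gives $\Pr(w_n\ge\bar w/2)\ge3/4$ for large $N$. Consequently,
\[
\E\mathcal E\ge\frac1{10}\cdot\frac{\bar w}2\Big(\frac{3J}4-2KB\Big)\gtrsim r^\beta.
\]
In~\eqref{eq:Eup}, the term $r^{2\beta}$ is absorbed because $r$ is small, and $N^{-1/2}=o(r^\beta)$. Thus $\bar\Delta\gtrsim r^\beta\asymp B^{-\beta/d}$.

\subsection{The Term $(\log N/N)^{\beta/(2\beta+d)}$}
This bound and the next also hold for centralized procedures. Keep $F_j=F$, and tile the slab $\{x_1\le1/4\}$. In the base instance all $P_a$ are uniform. In the $n$th alternative all $P_a$ have density $1+\psi_n$. All these instances have $\kappa\ge\kappa_1$ and lie in $\mathcal P$.

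In the base instance $v_j(\varphi)=\pi_0\int\varphi^{(j)}$. There $G(\varphi_0)=0$, and $G(\varphi)\ge0$ implies
\[
(\lambda-\alpha)\rho(\varphi)\le\avg_jF\big[(\lambda-1/g)\varphi^{(j)}\big]\le F(\lambda-1/g)_+=(\lambda-\alpha)\rho_0.
\]
So $\Gamma=\rho_0$. In an alternative, comparing densities at the peak of $\psi_n$ gives $\sum_a\pi_a\le\pi_0/(1+r^\beta)$ for all $\pi\in\Pi_j$. Hence $G(\varphi_0)\gtrsim r^\beta$, and Lemma~\ref{lem:mix}(iii) gives $\Gamma\ge\rho_0+2c_1r^\beta$ for a constant $c_1>0$.

Consider the event $\{\hat\rho\ge\rho_0+c_1r^\beta\}$. By Lemma~\ref{lem:oracle} and Markov's inequality, its probability in the base instance is $O((\bar\Delta+N^{-1/2})/r^\beta)$. Its complement has probability at most $\bar\Delta/(c_1r^\beta)$ in each alternative.

The $\psi_n$ have mean zero and disjoint supports. The $\chi^2$-divergence of the uniform mixture of alternatives from the base instance is therefore
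\[
J^{-1}\Big[\Big(1+r^{2\beta+d}\int\psi^2\Big)^{KN}-1\Big].
\]
This tends to zero if $r^{2\beta+d}\sim c_2\log N/N$ with $c_2$ small. The two error probabilities, for the base instance and for the mixture, then sum to at least $1/2$. Since $N^{-1/2}=o(r^\beta)$, we conclude that $\bar\Delta\gtrsim r^\beta$.

\subsection{The Term $(N\log N)^{-1/(d+2)}$}
Let $\sigma(x)=(x_1+\dots+x_d)/d$, $A=3(1-\alpha)/(2\alpha)$ and $\pi_1=1/(1+A/2)$. In the \emph{smooth} instance, all $P_a$ are uniform and all $F_j$ have density $\pi_1(1+A\sigma)$. Here $v_j(\varphi)=\pi_1\int\varphi^{(j)}$. We have $\kappa>0$ because $\alpha(1+A)>1$, so the instance lies in $\mathcal P$. Also $\Gamma<1$ because $\pi_1>\alpha$.

In the \emph{rough} instance, marked by primes, the $F_j$ are unchanged and all $P_a$ have density
\[
p'=\frac{1-A(r-\sigma)_+}{z},
\]
where the normalizing constant is $z=1-O(r^{d+1})$. This instance need not lie in $\mathcal P$, but the protocol is valid for it. Since $(1+Ar)(1-A(r-\sigma)_+)\le1+A\sigma$, the total null weight $\pi_1z(1+Ar)$ is admissible. Comparing densities at $x=0$ shows that no total weight above $\pi_1z/(1-Ar)$ is admissible. Thus
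\[
\pi_1(1+Ar)\int\varphi^{(j)}-Cr^{d+1}\le v'_j(\varphi)\le v_j(\varphi)+Cr.
\]
The right inequality gives $\Gamma'\ge\kappa'\ge\kappa/2$. By the left inequality, any $\varphi$ with $G'(\varphi)\ge0$ and $\rho(\varphi)\ge\kappa/4$ has $G(\varphi)\gtrsim r$. Lemma~\ref{lem:mix}(iii) and $\Gamma<1$ then give $\Gamma\ge\Gamma'+c_3r$.

Take $r^{d+2}=c_4/(N\log N)$. The log-likelihood ratio of the two instances is a sum of $KN$ independent terms of size $O(r)$. Under either instance, each term has mean and variance $O(r^{d+2})$. For small $c_4$ and large $N$, Bernstein's inequality shows that the sum lies in $[-1,1]$ except with probability at most $2/N$. Every statistic $\xi\in[0,1]$ therefore satisfies $\E\xi\le3\E'\xi+2/N$ and $\E'\xi\le3\E\xi+2/N$. Applying Lemma~\ref{lem:oracle} to the rough instance, we obtain
\[
c_3r-\bar\Delta\le\E(\hat\rho-\Gamma')_+\lesssim\E'(\hat\rho-\Gamma')_++N^{-1}\lesssim\E'(\Gamma'-\hat\rho)_++N^{-1/2}\lesssim\bar\Delta+N^{-1/2}.
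\]
As $N^{-1/2}=o(r)$, it follows that $\bar\Delta\gtrsim(N\log N)^{-1/(d+2)}$. The three bounds together prove~\eqref{eq:low}.\hfill\IEEEQED

\end{document}
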